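# Deciding Lower Semicontinuity for Semialgebraic Generalized Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Cheng, and Lee asked when the weak and strong solution mappings of a parametric generalized vector equilibrium problem are lower semicontinuous. We study whether an algorithm can answer this question when it is posed for all continuous perturbations of a given problem. The problem is finite dimensional and semialgebraic, with continuous data and a compact convex feasible set with nonempty interior. Its objective mapping is cone-convex in the last variable and vanishes on the diagonal. Perturbations retain these properties but need not be semialgebraic, and no monotonicity is assumed. For weak solutions, lower semicontinuity is decidable in every dimension if the objective is differentiable in its last variable. Without differentiability, it is decidable exactly in dimensions at most four. For strong solutions with a convex-valued multifunction, it is decidable for one criterion and undecidable for two or more. In each decidable case, we compute necessary and sufficient polynomial sign conditions on the coefficients of any semialgebraic family of problems. We close with two examples, one of which is a vector version of Fang's entropic perturbation of a linear program.

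## 1. Introduction and Preliminaries

Upper semicontinuity of the solutions of a vector equilibrium problem usually follows from continuity and compactness. Lower semicontinuity is harder, and the work on it that concerns us falls into three groups. First, sufficient conditions, many of monotonicity type, are given in [2–5]. Second, sufficient conditions based on degree theory are given in [6]. Third, necessary and sufficient conditions involving gap functions are given in [7, 8].

Gong and Yao [2] and Gong [3] treat monotone bifunctions by scalarization. Wong [6] treats vector variational inequalities whose unperturbed operator is monotone or satisfies a degree condition. Zhong and Huang [7] and Anh and Hung [8] characterize Hausdorff lower semicontinuity by a uniform lower bound for a gap function away from the perturbed solution sets. Their condition therefore involves the sets whose behavior is to be predicted. Lin, Cheng, and Lee [1], motivated by Fang's perturbed linear program [14], study the upper semicontinuity of a weak solution mapping $\Gamma_w$ and a strong solution mapping $\Gamma$. They end by asking for conditions that make these mappings lower semicontinuous.

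Persistence under all continuous perturbations goes back to the essential fixed points of Fort [9] and O'Neill [10]. The work closest to ours in method is that of Franek and Krčál [11]. They identify robust solvability of a system of equations with an extension problem for maps into a sphere, and deduce from [12] that it is undecidable for underdetermined systems.

We ask whether lower semicontinuity under all perturbations can be read from the unperturbed data by a finite test. Tarski's theorem does not apply, because the quantifier ranges over continuous mappings. Since vector problems resemble underdetermined systems, [11] suggests a negative answer. For weak solutions of differentiable problems, however, the answer is positive. Only a dense set of solutions has to be examined, and at these solutions the extension problem reduces to a null-homotopy problem in a space of a special kind.

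We now fix the notation. Let $X=\mathbb R^n$ and $Y=\mathbb R^m$, and let $Z$ be a compact convex subset of a Euclidean space. A *problem* $\mathcal P=(K,C,T,f)$ always satisfies the following assumptions.

- **(A1)** $K\subset X$ is compact and convex, with nonempty interior.
- **(A2)** For $x\in K$, $C(x)\subset Y$ is a closed convex pointed cone with nonempty interior, and $T(x)\subset Z$ is nonempty and compact. Both $T(x)$ and the intersection of $C(x)$ with the unit ball are Hausdorff continuous in $x$.
- **(A3)** $f:Z\times K\times K\to Y$ is continuous, $y\mapsto f(s,x,y)$ is $C(x)$-convex, and $f(s,x,x)=0$.

We write $a\le_{C(x)}b$ for $b-a\in C(x)$. By (A2), the graph of $C$ is closed and the graph of $\operatorname{int}C$ is open. The sets of weak and strong solutions are

$$
\begin{aligned}
\Gamma_w&=\{x\in K:\ \forall y\in K\ \exists s\in T(x),\ f(s,x,y)\notin-\operatorname{int}C(x)\},\\
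\Gamma&=\{x\in K:\ \exists s\in T(x)\ \forall y\in K,\ f(s,x,y)\notin-\operatorname{int}C(x)\}.
\end{aligned}\tag{1.1}
$$

Whenever strong solutions are considered, $T$ is assumed to have convex values. The minimax hypotheses of [1, Theorem 3.1] are not imposed. We call $f$ *differentiable* if, for every $x\in K$ and $s\in T(x)$, there is a linear map $J$ with $f(s,x,y)=J(y-x)+o(|y-x|)$ as $y\to x$ in $K$.

A *perturbation* of $\mathcal P$ is a parametric problem of the form considered in [1]. It consists of topological spaces $\Delta_1,\Delta_2$, a Hausdorff continuous family $K(\eta)$, continuous extensions of $C$ and $T$ to $\mathcal K=\bigcup_\eta K(\eta)$, and a continuous mapping $f(\xi,s,x,y)$ on $\Delta_1\times Z\times\mathcal K\times\mathcal K$. Each $(\xi,\eta)$ must give a problem, and a distinguished value $(\xi_0,\eta_0)$ must give $\mathcal P$.

We say that $\mathcal P$ is **$\Gamma_w$-stable** if $\Gamma_w(\xi,\eta)$ is lower semicontinuous at $(\xi_0,\eta_0)$ for every perturbation. **$\Gamma$-stability** is defined in the same way. For either solution concept, a point $x\in K$ is *essential* if, for every perturbation, each neighborhood of $x$ meets the solution set for all parameters near $(\xi_0,\eta_0)$. The essential points form a closed set, and stability means that all solutions are essential.

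A *semialgebraic family* $(\mathcal P_\omega)_{\omega\in\Omega}$ is given by first-order formulas over the reals, with integer coefficients, defining $\Omega$, $Z$, and the graphs of the data jointly in $\omega$. For example, $\omega$ may list the coefficients of a polynomial vector variational inequality of a given size. A single problem is the case in which $\Omega$ is a point. For semialgebraic problems satisfying (A1)–(A3), we prove the following classification.

| Mapping | Class of problems | Stability is |
|---|---|---|
| $\Gamma_w$ | $f$ differentiable, any $n$ and $m$ | decidable |
| $\Gamma_w$ | $n\le4$, any $m$ | decidable |
| $\Gamma_w$ | each $n\ge5$, suitable $m$, nondifferentiable $f$ allowed | undecidable |
| $\Gamma$ | $m=1$, any $n$ | decidable |
| $\Gamma$ | each $m\ge2$, already for $n=4$ and $f$ affine in $y$ | undecidable |

In the decidable cases we compute a quantifier-free formula for the stable members of a family. We know of no earlier decision procedure for this property of vector equilibrium problems. No bound on the running time is claimed.

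We use three published tools repeatedly.

**(T1) Semialgebraic geometry [15].** Quantifier elimination and cylindrical decomposition are effective. Finite collections of semialgebraic sets can be triangulated compatibly. In particular, compact semialgebraic sets are neighborhood retracts, and every semialgebraic set deformation retracts semialgebraically onto a compact subset. Hardt's theorem states that a semialgebraic family of sets is semialgebraically trivial over each piece of a finite semialgebraic partition of its base.

Suppose the data are defined over the real algebraic numbers. If a semialgebraic object with prescribed first-order properties exists, then one exists over those numbers, by Tarski's transfer principle. It can be found by enumerating and checking candidates. Thus trivializations, triangulations, retractions, and simplicial approximations are computable.

**(T2) Filakovský and Vokřínek [13, Theorem A].** It is decidable whether a simplicial map from a finite complex to a finite simply connected complex is null-homotopic.

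**(T3) Čadek et al. [12, Theorem 1.1(a)].** Given finite complexes $A\subset B$ and a simplicial map $A\to S^2$, it is undecidable whether the map extends continuously to $B$.

For a nonzero vector $v$, we write $[v]=v/|v|$.

## 2. Lower Semicontinuity for $\Gamma_w(\xi,\eta)$

**Theorem 2.1.** *Let $(\mathcal P_\omega)_{\omega\in\Omega}$ be a semialgebraic family satisfying (A1)–(A3), and let $\Omega_w$ be the set of $\omega$ for which $\mathcal P_\omega$ is $\Gamma_w$-stable.*

(a) *The set $\Omega_w$ is semialgebraic.*

(b) *There is an algorithm that computes a quantifier-free formula for $\Omega_w$ whenever all $f_\omega$ are differentiable, or $n\le4$.*

(c) *For every $n\ge5$ there is an $m$ for which $\Gamma_w$-stability of a single semialgebraic problem is undecidable, even when $K$ is a ball, $C=\mathbb R^m_+$, and $f$ does not depend on $s$.*

The proof requires Lemmas 2.2–2.6. The first two will also serve for strong solutions, so we introduce a label space $I$.

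- In the weak case, $I$ is a point and $T_z(x)=T(x)$.
- In the strong case, $I=Z$ and $T_z(x)$ consists of the point of $T(x)$ nearest to $z$.

In both cases $T_z(x)$ is continuous in $(x,z)$. Let $(u,z)\in X\times I$ and $y\in K$. We say that

- $y$ *dominates* $(u,z)$ if $u\notin K$, or if $f(s,u,y)\in-\operatorname{int}C(u)$ for all $s\in T_z(u)$;
- $y$ *challenges* $(u,z)$ if $u\notin K$, or if $f(s,u,y)\notin C(u)$ for some $s\in T_z(u)$.

Both relations are open in $X\times I\times K$. The first implies the second, and both force $y\ne u$. Let $\Sigma$ be the compact set of undominated pairs. Its projection to $X$ is the solution set under consideration. Put

$$
W(u,z)=\{w\in S^{n-1}:\text{ no point of }(u+\mathbb R_+w)\cap\operatorname{int}K\text{ challenges }(u,z)\}.\tag{2.1}
$$

This mapping has closed graph, and hence is upper semicontinuous. Its values may be empty.

An *$\varepsilon$-approximation* on a compact set $Q\subset X\times I$ is a continuous map $Q\to S^{n-1}$ whose graph lies within distance $\varepsilon$ of the graph of $W$. We call $W$ *approachable* on $Q$ if such a map exists for every $\varepsilon>0$.

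**Lemma 2.2.** *For every problem, the following statements hold.*

(a) *If $y_0$ dominates $(u,z)$, then $[u-y_0]\in W(u,z)$.*

(b) *There is a continuous map $y_0:(X\times I)\setminus\Sigma\to\operatorname{int}K$ such that $y_0(u,z)$ dominates $(u,z)$. We write $w_0(u,z)=[u-y_0(u,z)]$.*

(c) *If $(u,z)\notin\Sigma$, $w\in W(u,z)$, and $\tau\in[0,1]$, then $[(1-\tau)w+\tau w_0(u,z)]$ is defined and belongs to $W(u,z)$.*

(d) *Let $Q$ be compact and disjoint from $\Sigma$, and let $\delta>0$. For small $\varepsilon$, every $\varepsilon$-approximation on $Q$ is homotopic to $w_0$ through $\delta$-approximations.*

*Proof.* (a) Suppose $y=u+t(u-y_0)\in K$ with $t>0$. Then $u$ lies strictly between $y_0$ and $y$, so $u\in K$. Convexity and $f(s,u,u)=0$ give $f(s,u,y)\ge_{C(u)}-tf(s,u,y_0)$. Thus $y$ does not challenge $(u,z)$.

(b) Outside $\Sigma$, the dominating points in $\operatorname{int}K$ form a nonempty convex set, and each of them also dominates all nearby pairs. A partition of unity gives $y_0$, as in Browder's selection argument [16].

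(c) By (a), it suffices to treat $q=w+c(u-y_0)$ with $c\ge0$. If $q=0$, the ray in direction $w$ contains the challenging point $y_0$, which is impossible. If $y=u+tq\in\operatorname{int}K$ with $t\ge0$, then

$$
y'=\frac{y+tc\,y_0}{1+tc}=u+\frac{t}{1+tc}\,w\in\operatorname{int}K .
$$

Hence $u\in K$ and $f(s,u,y')\in C(u)$ for all $s\in T_z(u)$. By convexity,

$$
f(s,u,y)\ge_{C(u)}(1+tc)f(s,u,y')-tc\,f(s,u,y_0)\ge_{C(u)}0 .
$$

(d) Use the homotopy in (c). If it failed for a sequence $\varepsilon\to0$, a limit point would contradict (c), since the graph of $W$ is closed. □

**Lemma 2.3.** *A point $x_0\in K$ is not essential if and only if $W$ is approachable on $P\times I$ for some closed ball $P$ centered at $x_0$.*

*Proof.* Suppose $x_0$ is not essential. There are a perturbation, a ball $P$, and a net $(\xi_j,\eta_j)\to(\xi_0,\eta_0)$ for which the perturbed problems have no solution in $P$. By Lemma 2.2, their mappings $W_j$ have continuous selections on $P\times I$. By compactness, it suffices to show that every limit $(u,z,w)$ of points $(u_j,z_j,w_j)\in\operatorname{gph}W_j$, along a subnet, lies in $\operatorname{gph}W$.

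Let $y=u+tw\in\operatorname{int}K$ with $t\ge0$. By convexity and Hausdorff convergence, $y_j=u_j+tw_j$ eventually lies in $\operatorname{int}K(\eta_j)$. Therefore $u_j\in K(\eta_j)$ and $f(\xi_j,s,u_j,y_j)\in C(u_j)$ for all $s\in T_{z_j}(u_j)$. Passing to the limit shows that $y$ does not challenge $(u,z)$.

Conversely, suppose $W$ is approachable on $P\times I$. Translate so that $0\in\operatorname{int}K$. A partition of unity gives a continuous $e(x)\in\operatorname{int}C(x)$. After multiplying $e$ by a large constant, we have $f(s,x,0)\le_{C(x)}e(x)$ for all $s$ and $x$. Put $M=\operatorname{diam}K\cdot\max|e|$, and fix $\beta>0$ with $\beta\operatorname{diam}K\le1/2$.

Let $\mathcal G$ consist of the continuous maps $g(s,x,y)$ on $Z\times K\times K^+$, where $K^+$ is some open convex neighborhood of $K$, that are $C(x)$-convex in $y$, vanish for $y=x$, and satisfy $|g-f|\le5M\beta$ on $Z\times K\times K$. Let $R$ be the set of $(x,z,q)\in K\times I\times X$ for which some $g\in\mathcal G$ and $t>0$ satisfy

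$$
x-tq\in K^+,\qquad g(s,x,x-tq)\in-\operatorname{int}C(x)\quad\text{for all }s\in T_z(x).\tag{2.2}
$$

The set $R$ is open. By convexity, (2.2) remains true for all smaller positive $t$.

For $p\in\operatorname{int}K$ and $\theta\in(0,1)$, the map $\sigma(y)=(1-\theta)y+\theta p$ sends a neighborhood of $K$ into $K$. Define

$$
f_p(s,x',y)=f(s,x',\sigma(y))-f(s,x',\sigma(x')),
$$

choosing $\theta$ so small that $|f_p-f|\le M\beta$ on $Z\times K\times K$.

*Step 1. If $x\in K$, $w\in S^{n-1}$, and the ray $x+\mathbb R_+w$ misses $\operatorname{int}K$, then*

$$
\bigl(x,z,(1-\tau)(w+\beta x)+\tau x\bigr)\in R\qquad(z\in I,\ 0\le\tau\le1).\tag{2.3}
$$

Separation gives a nonzero outer normal $\nu$ to $K$ at $x$ with $\langle\nu,w\rangle\ge0$. Since $\langle\nu,x\rangle>0$, the direction $q$ in (2.3) satisfies $\langle\nu,q\rangle>0$. Put $\varepsilon=\beta\operatorname{diam}K$. Choose $t>0$ so small that $f_0(s,x,x-tq)-\varepsilon e(x)\in-\operatorname{int}C(x)$ for all $s$. The convex function

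$$
b(y)=\max\{0,\varepsilon+L\langle\nu,y-x\rangle\}
$$

takes values in $[0,\varepsilon]$ on $K$. For large $L$, we have $b(x)=\varepsilon$ and $b(x-tq)=0$. Hence $g(s,x',y)=f_0(s,x',y)+(b(y)-b(x'))e(x')$ belongs to $\mathcal G$ and satisfies (2.2).

*Step 2. If $x\in K$, $w\in W(x,z)$, and the ray meets $\operatorname{int}K$, then $(x,z,w+\beta x)\in R$.*

Take $p=x+t_0w\in\operatorname{int}K$ with $t_0>0$. Then $\sigma(x)=x+\delta w$, where $\delta=\theta t_0$. For $s\in T_z(x)$, the function $\varphi(r)=f(s,x,x+rw)$ takes values in $C(x)$ on $[0,t_0]$. It is $C(x)$-convex and vanishes at $0$, so it is nondecreasing for $\le_{C(x)}$.

Put $q=w+\beta x$ and $t'=(1-\theta)t$. For small $t>0$,

$$
\sigma(x-tq)=(1-t'\beta)(x+\delta'w),\qquad \delta'=\frac{\delta-t'}{1-t'\beta}\in[0,\delta],
$$

because $\beta\delta\le1$. Convexity gives

$$
f_p(s,x,x-tq)\le_{C(x)}(1-t'\beta)\varphi(\delta')+t'\beta f(s,x,0)-\varphi(\delta)\le_{C(x)}t\beta e(x).
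$$

The map $g(s,x',y)=f_p(s,x',y)+4\beta\langle w,y-x'\rangle e(x')$ belongs to $\mathcal G$. Since $\langle w,q\rangle\ge1/2$, it satisfies $g(s,x,x-tq)\le_{C(x)}-t\beta e(x)$.

*Step 3. A continuous field of feasible directions.* Let $P'$ be the ball concentric with $P$ of half its radius, and put $Q=(P'\cap K)\times I$. Let $\gamma$ be the gauge of $K$. For small $\alpha>0$, choose an $\alpha^2$-approximation $w_\alpha$ on $P\times I$. For $(x,z)\in Q$, set

$$
u=(1+2\alpha)x,\quad \tau=\max\Bigl\{0,\frac{\gamma(u)-1-\alpha}{\alpha}\Bigr\},\quad q_\alpha=(1-\tau)(w_\alpha(u,z)+\beta x)+\tau x .
$$

We claim that the graph of $q_\alpha$ lies in $R$ for small $\alpha$. Otherwise, a limit as $\alpha\to0$ gives a point of the form (2.3) outside $R$, with $w\in W(x,z)$. By Steps 1 and 2, its ray meets $\operatorname{int}K$ and $\tau>0$. But then $\gamma(u)>1+\alpha$ along the sequence. Since $\gamma$ is Lipschitz, the points $(u',z',w')\in\operatorname{gph}W$ within distance $\alpha^2$ of $(u,z,w_\alpha(u,z))$ eventually have $u'\notin K$. Their rays miss $\operatorname{int}K$, and so does the limit ray. This contradiction proves the claim.

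Fix such an $\alpha$. On $\partial K$ we have $q_\alpha=x$. Thus, at every point of $Q$, $x-tq_\alpha\in K$ for small $t>0$.

*Step 4. Gluing.* Cover $Q$ by finitely many open sets $V_i\subset K\times I$ such that a single $g_i\in\mathcal G$ satisfies (2.2) for $q_\alpha$ throughout $V_i\cap Q$. Take continuous $\chi_i\ge0$ supported in $V_i$, whose sum is at most $1$ and equals $1$ on $Q$. Define

$$
f^\beta(s,x,y)=f(s,x,y)+\sum_i\chi_i(x,z(s))\,\bigl(g_i(s,x,y)-f(s,x,y)\bigr).
$$

Here $z(s)=s$ in the strong case, and $z(s)$ is the unique label in the weak case. This mapping satisfies (A3) and $|f^\beta-f|\le5M\beta$. It has no solution in $P'$, as is seen by testing with $y=x-tq_\alpha(x,z(s))$ for small $t$.

Finally, take $\beta_j\to0$. Place $f^{\beta_j}$ at $\xi=1/j$ and $f$ at $\xi=0$, and interpolate linearly. This perturbation shows that $x_0$ is not essential. □

The perturbation just constructed keeps $K$ fixed. Thus stability with respect to $\xi$ alone implies stability with respect to both parameters.

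For the rest of this section we consider weak solutions of semialgebraic problems and omit the label. Call $x\in\Gamma_w$ a *manifold point* if $\Gamma_w$ is a $C^1$ submanifold near $x$, say of dimension $k$. Let $D_r$ be the closed disc of radius $r$ centered at $x$ in the normal space, and let $S_r$ be its boundary. For small $r$, we have $D_r\cap\Gamma_w=\{x\}$.

Let $W_\delta(x)$ be the open $\delta$-neighborhood of $W(x)$ in $S^{n-1}$. For small $\delta$ there is a retraction $\rho:W_\delta(x)\to W(x)$. The *index* $\iota(x)$ is the homotopy class, for small $r$, of

$$
\rho\circ w_0:S_r\cong S^{n-k-1}\longrightarrow W(x).\tag{2.4}
$$

It is *trivial* if this map extends to $D_r$. For $k=n$, this means simply that $W(x)\ne\emptyset$.

The class does not depend on small $r$. It does not depend on $\rho$, because two retractions are homotopic near $W(x)$. By Lemma 2.2(c), any continuous selection of $W$ on $S_r$ may replace $w_0$. Also, $\rho\circ w_0-w_0\to0$ uniformly on $S_r$ as $r\to0$. Consequently, for $k<n$, the index is trivial if and only if

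$$
w_0|_{S_r}\text{ is null-homotopic in }W_\delta(x)\text{ for all small }\delta\text{ and then all small }r.\tag{2.5}
$$

If $m=1$ and $T$ is single-valued, then $W(x)=S^{n-1}$. The index is then trivial for $k>0$, and it is the classical degree for $k=0$.

**Lemma 2.4.** *A semialgebraic problem is $\Gamma_w$-stable if and only if the manifold points with nontrivial index are dense in $\Gamma_w$.*

*Proof.* Suppose first that a manifold point $x$ is not essential. Take $r$ so small that $W$ is approachable on $D_r$ and $W(u)\subset W_{\delta/2}(x)$ for $|u-x|\le2r$. A sufficiently fine approximation maps $D_r$ into $W_\delta(x)$. By Lemma 2.2(d), its restriction to $S_r$ is homotopic to $w_0$ within $W_\delta(x)$. Hence $\iota(x)$ is trivial. Every point with nontrivial index is therefore essential. Since the essential points form a closed set, the condition is sufficient.

For necessity, use (T1) to partition $\Gamma_w$ into finitely many semialgebraic $C^1$ manifolds over each of which $W$ is trivial. The points near which $\Gamma_w$ coincides with one piece are dense. It suffices to show that such a point $x$ is not essential if its index is trivial.

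Write $\Gamma_w$ locally as a graph over its tangent space. This gives coordinates $(a,b)\in D^k\times D_{r_0}$ centered at $x$, in which $\Gamma_w=\{b=0\}$ and $\{a=0\}$ is the normal disc. Triviality of $W$ gives a continuous family of homeomorphisms $H_a:W(x)\to W(a,0)$, with $H_0$ the identity. If $k=n$, then $a\mapsto H_a(w)$ is a selection for any $w\in W(x)$, and Lemma 2.3 applies.

Let $k<n$. The compact semialgebraic set

$$
\mathcal W=\{(a,w):a\in D^k,\ w\in W(a,0)\}
$$

is a neighborhood retract in $D^k\times S^{n-1}$. Let $\kappa$ be a retraction followed by $(a,w)\mapsto H_a^{-1}w$. For small $b\ne0$, put $\psi(a,b)=\kappa(a,w_0(a,b))$. Since $W$ has closed graph,

$$
|H_a\psi(a,b)-w_0(a,b)|\longrightarrow0\quad\text{uniformly in }a\text{ as }b\to0.\tag{2.6}
$$

The map $\kappa(0,\cdot)$ is a retraction onto $W(x)$, so $\psi$ on $\{0\}\times S_r$ represents $\iota(x)$. Therefore $\psi$ is null-homotopic on $D^k\times S_r$, and it extends from this set to a map $\bar\psi:D^k\times D_r\to W(x)$.

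Define a field to be $H_a\bar\psi$ for $|b|\le r$ and $w_0$ for $|b|\ge2r$. In between, use normalized linear interpolation from $H_a\psi$ to $w_0$. By (2.6), these fields are arbitrarily fine approximations on the fixed neighborhood $D^k\times D_{r_0}$ as $r\to0$. Lemma 2.3 shows that $x$ is not essential. □

Null-homotopy is undecidable in general complexes, so we need to know which spaces $W(x)$ occur. Call a finite complex *split* if each component is homotopy equivalent to a wedge $A\vee V$ of finite complexes, where $V$ is simply connected and $A$ is aspherical with residually finite fundamental group.

**Lemma 2.5.** *If the problem is semialgebraic, and either $f$ is differentiable or $n\le4$, then $W(x)$ is split for every $x\in K$.*

*Proof.* Suppose $f$ is differentiable, with derivatives $J_s$ at $x$. Consider the convex cones

$$
O=\{t(y-x):t>0,\ y\in\operatorname{int}K\},\qquad H=\{w:J_sw\in C(x)\text{ for all }s\in T(x)\}.
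$$

The first is open and the second is closed. A unit vector $w\in O$ belongs to $W(x)$ exactly when $w\in H$. One implication follows by differentiation, and the other from $f(s,x,x+tw)\ge_{C(x)}tJ_sw$. Hence

$$
W(x)=(S^{n-1}\setminus O)\ \cup\ (S^{n-1}\cap H\cap\overline O).\tag{2.7}
$$

If a closed convex cone contains $o$ but not $-o$, normalized segments contract its spherical part to $[o]$. Thus, for $x\in\operatorname{int}K$, the set $W(x)=S^{n-1}\cap H$ is empty, a sphere, or contractible.

Let $x\in\partial K$. Normalized segments contract $S^{n-1}\setminus O$ to $[-o]$, for any $o\in O$. If $H\cap O=\emptyset$, this set is all of $W(x)$. Otherwise, choose $o\in H\cap O$. Since $-o\notin\overline O$, the second set in (2.7) is also contractible.

A union of two contractible subcomplexes is homotopy equivalent to the suspension of their intersection. This suspension is either two points or, up to homotopy, a wedge of circles and a simply connected complex. Free groups are residually finite, so $W(x)$ is split.

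Now suppose $n\le4$, and regard $W(x)$ as a polyhedron in $S^3$. A component other than $S^3$ has a regular neighborhood $N$ that is a compact connected $3$-manifold with nonempty boundary. If $\pi_2(N)=0$, its universal cover is acyclic, so $N$ is aspherical.

If $\pi_2(N)\ne0$, the sphere theorem [17] gives an embedded essential sphere in $N$. By Alexander's theorem it bounds two balls in $S^3$, each of which meets $S^3\setminus N$. Adding one or the other ball to $N$ gives manifolds $N_1,N_2$ with nonempty boundary and fewer complementary components. Removing an interior ball from a $3$-manifold with boundary adds its boundary sphere as a wedge summand. Thus

$$
N=N_1\#N_2\simeq N_1\vee N_2\vee S^2 .
$$

By induction, $N$ is homotopy equivalent to a wedge of $2$-spheres and aspherical submanifolds of $S^3$ with boundary. The latter are balls or Haken manifolds, and their fundamental groups are residually finite [18]. Finite wedges preserve asphericity, and free products preserve residual finiteness. □

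**Lemma 2.6.** *There is an algorithm that decides whether a simplicial map $\psi:S^p\to L$ into a split complex is null-homotopic. A wedge decomposition of $L$ need not be supplied.*

*Proof.* The case $p=0$ is immediate, so assume $p\ge1$ and $L$ connected. As in McKinsey's solution of the word problem for residually finite groups, we run two searches. The first enumerates rational piecewise linear extensions to the disc. It stops exactly when $\psi$ is null-homotopic. The second looks for a certificate of nontriviality.

For $p=1$, a certificate is a finite cover in which a lift of the loop is not closed. Every nontrivial loop has one, by residual finiteness.

For $p\ge2$, a certificate consists of a finite cover $\widehat L$, a lift $\widehat\psi$, and a simplicial map $h$ from a subdivision of $\widehat L$ to a finite simply connected complex, such that $h\circ\widehat\psi$ is not null-homotopic. Simple connectivity is witnessed by finite derivations in a presentation of the fundamental group. The last condition is checked by (T2). Hence certificates can be enumerated.

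To see that every nontrivial $\psi$ has a certificate, we may replace $L$ by $A\vee V$. Its universal cover is the contractible space $\widetilde A$ with a copy $V_g$ of $V$ attached for each $g\in\pi_1(A)$. Collapsing $\widetilde A$ is a homotopy equivalence. A lift of $\psi$ meets only finitely many copies, indexed by a set $F$. Its composite with the collapse onto $\bigvee_{g\in F}V_g$ is therefore not null-homotopic.

By residual finiteness, these copies have distinct images in some finite cover. The collapse factors through that cover, and simplicial approximation gives the certificate. □

We can now prove the theorem.

*Proof of Theorem 2.1(a) and (b).* The condition that $x$ be a manifold point of dimension $k$ for $\mathcal P_\omega$ is first order. Let $\Lambda$ be the set of pairs $(\omega,x)$ for which $x$ is a manifold point with nontrivial index. For $k=n$, nontriviality is the first-order condition $W(x)=\emptyset$.

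Fix $k<n$. Let $\Theta$ be the semialgebraic set of $(\omega,x,\delta,r)$, with $\delta,r>0$, for which $x$ is a manifold point of dimension $k$, $D_r\cap\Gamma_w=\{x\}$, and $W(u)\subset W_\delta(x)$ for all $u\in D_r$. For each such $(\omega,x)$ and each $\delta$, all small $r$ are allowed. Over $\Theta$, consider the semialgebraic families $W_\delta(x)$ and

$$
E=\{(u,y):u\in S_r,\ y\in\operatorname{int}K,\ y\text{ dominates }u\}.\tag{2.8}
$$

The fibers of $E\to S_r$ are convex, so $u\mapsto(u,y_0(u))$ is a homotopy equivalence. Hence $w_0|_{S_r}$ is null-homotopic in $W_\delta(x)$ exactly when the map

$$
\lambda:E\to W_\delta(x),\qquad\lambda(u,y)=[u-y],
$$

is null-homotopic.

Compute a partition of $\Theta$ over which both families are trivial. Refine it to a cylindrical decomposition in the order $(\omega,x,\delta,r)$, compatible with $\delta=0$ and $r=0$. Over each cell of $\Theta$, the trivializations turn $\lambda$ into a continuous family of maps between two fixed spaces. Cells are path connected, so null-homotopy is constant on each cell.

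Over a cell in the $(\omega,x)$-space, taking first $\delta$ and then $r$ small and positive selects a single cell. By (2.5), $\Lambda$ is therefore a union of cells. By Lemma 2.4,

$$
\Omega_w=\{\omega\in\Omega:\ \Gamma_w(\mathcal P_\omega)\subset\overline{\Lambda_\omega}\},\tag{2.9}
$$

where $\Lambda_\omega$ is the fiber over $\omega$. This proves (a).

For (b), it remains to decide which cells belong to $\Lambda$. Choose an algebraic sample point $(\omega,x)$ in each cell. Compute a triangulation of $W(x)$ and a semialgebraic retraction $\rho:W_\delta(x)\to W(x)$, and choose $r$ with $(\omega,x,\delta,r)\in\Theta$. On the compact sphere $S_r$, the selection $y_0$ can be taken semialgebraic, by using a finite partition of unity made of distance functions. By (T1), we can compute a simplicial representative of (2.4). Lemmas 2.5 and 2.6 decide whether it is trivial. Quantifier elimination in (2.9) completes the algorithm. □

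*Proof of Theorem 2.1(c).* By the Novikov–Boone theorem [19], some finitely presented group has unsolvable word problem. By a theorem of Stallings (see [20]), every finite $2$-complex is homotopy equivalent to a polyhedron in $\mathbb R^4$. Choose a connected rational polyhedron in $\mathbb R^4$ with this fundamental group. Place it in the hyperplane $x_n=1$ of $\mathbb R^n$, and let $L\subset S^{n-1}$ be its radial projection.

The cone over $L$ is a finite union of closed polyhedral cones. Its complement is therefore a finite union of open convex polyhedral cones. Thus

$$
L=\{w\in S^{n-1}:p_i(w)\ge0,\ i=1,\dots,m\},
$$

where each $p_i$ is a maximum of finitely many rational linear forms. Repeating functions if necessary, assume $m\ge2n$. Let $\ell_1,\dots,\ell_m$ list all coordinate functions and their negatives, with repetitions.

A word in the generators effectively gives a semialgebraic loop $\phi:S^1\to L$. For $x=(a,b)\in\mathbb R^{n-2}\times\mathbb R^2$, put $v=v(x)=|b|\phi([b])$, with $v=0$ when $b=0$. Let $K$ be the ball of radius $2$ about the origin, let $C=\mathbb R^m_+$, and define

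$$
f_i(x,y)=(1-|x|)_+\bigl(p_i(y-x+v)-p_i(v)+\langle v,y-x\rangle\bigr)+(|x|-1)_+\,\ell_i(y-x).
$$

Assumptions (A1)–(A3) hold. There are three kinds of points.

- Every point with $1\le|x|\le2$ is a solution. For $1<|x|<2$ we have $W(x)=\emptyset$, so the index is nontrivial.
- If $|x|<1$ and $b\ne0$, then $f_i(x,x-tv)=-t(1-|x|)(p_i(v)+|v|^2)<0$ for all $i$ and small $t>0$. Thus $x$ is not a solution, and $\phi([b])\in W(x)$ by Lemma 2.2(a).
- If $|x|<1$ and $b=0$, then $W(x)=L$. Since $L$ is not contractible, Lemma 2.2(c) shows that $x$ is a solution.

Points of the third kind are manifold points of codimension two, and their index is the class of $\phi$. By Lemma 2.4, the problem is $\Gamma_w$-stable exactly when the given word is nontrivial. □

## 3. Lower Semicontinuity for $\Gamma(\xi,\eta)$

A strong solution disappears only when all of its witnesses $s\in T(x)$ disappear. Passing to a generic $x$ does not simplify the set of witnesses, and this changes the answer.

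**Theorem 3.1.** *Consider semialgebraic problems satisfying (A1)–(A3) in which $T$ has convex values.*

(a) *For $m=1$, there is an algorithm that computes a quantifier-free formula for the $\Gamma$-stable members of any semialgebraic family.*

(b) *For each $m\ge2$, $\Gamma$-stability is undecidable, even when $K$ is the unit ball of $\mathbb R^4$, $C=\mathbb R^m_+$, $f$ is affine in $y$, and $T$ is constantly equal to a simplex whose dimension is part of the input.*

*Proof.* (a) We use the labels $I=Z$. Since $m=1$ and $T_z$ is single-valued, challenging and dominating are the same relation. Hence $W=S^{n-1}$ on $\Sigma$.

Let $P$ be a closed ball and put $Q=P\times Z$. We claim that $W$ is approachable on $Q$ if and only if

$$
w_0:Q\setminus\Sigma\to S^{n-1}\quad\text{is null-homotopic}.\tag{3.1}
$$

Here a map with empty domain counts as null-homotopic.

Suppose (3.1) holds. Restrict $w_0$ to the points of $Q$ at distance at least $\varepsilon$ from $\Sigma$. By Borsuk's homotopy extension theorem, this restriction extends to $Q$. Any such extension is an $\varepsilon$-approximation.

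Conversely, every approximation on the convex set $Q$ is null-homotopic. By Lemma 2.2(d), approachability makes $w_0$ null-homotopic on every compact subset of $Q\setminus\Sigma$. This set deformation retracts onto a compact subset, so (3.1) follows.

Now regard $\omega$, the center of $P$, and its radius as parameters. As in (2.8), replace $Q\setminus\Sigma$ by the set of triples $(u,z,y)$ with $(u,z)\in Q$ and $y\in\operatorname{int}K$ dominating $(u,z)$. Replace $w_0$ by $[u-y]$. Hardt's theorem gives a computable partition into cells on which the truth of (3.1) is constant.

At an algebraic sample point, (T1) reduces the question to a simplicial map from a finite complex to $S^{n-1}$. For $n\ge3$, (T2) decides it. For $n=2$, it is decided by the induced map on integral first cohomology, and for $n=1$ by checking whether the map is constant. By Lemma 2.3, stability means that no strong solution is the center of a ball satisfying (3.1). This is now a computable first-order condition.

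(b) We adapt the reduction of Franek and Krčál [11]. The second criterion will play the role of their inequality constraints. It suffices to give the construction for $m=2$, since the same proof works when a criterion is repeated.

Take an instance $\phi:A\to S^2$, $A\subset B$, of (T3). By adding an isolated vertex, assume that $B$ has a vertex outside $A$. Let $Z$ be the barycentrically subdivided simplex on the vertices of $B$. Then $A$ and $B$ are full subcomplexes of $Z$.

Let $\chi_A$ be the piecewise linear function equal to $1$ at the vertices of $A$ and to $0$ at all other vertices. The open star $U_A=\{\chi_A>0\}$ has its standard deformation retraction $r_A$ onto $A$. Define $\chi_B$, $U_B$, and $r_B$ in the same way. Let $g=\chi_A\cdot(\phi\circ r_A)$ on $U_A$ and $g=0$ elsewhere. Put

$$
F_1(s)=(1,g(s)),\qquad F_2(s)=(1-2\chi_B(s),g(s)),\qquad f_i(s,x,y)=\langle F_i(s),y-x\rangle.\tag{3.2}
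$$

Let $K$ be the unit ball of $\mathbb R\times\mathbb R^3$, and let $T\equiv Z$. These data are semialgebraic and computable from the instance. At a vertex of $B$ outside $A$ we have $F_1=-F_2$, so $\Gamma=K$. We show that the problem is $\Gamma$-stable if and only if $\phi$ does not extend to $B$.

Suppose that $\bar\phi$ is an extension. The maps $\bar\phi\circ r_B$ and $\phi\circ r_A$ agree on $A$, so they are homotopic on $U_A$. For each $\varepsilon>0$, homotopy extension gives $\psi:U_B\to S^2$ equal to $\phi\circ r_A$ on $\{\chi_A\ge\varepsilon\}$. Set

$$
g_\varepsilon=g+2\varepsilon\chi_B\psi,
$$

where the last term is zero outside $U_B$. This map has no zero where $\chi_B\ge1/2$. Indeed, there it is a positive multiple of $\psi$ if $\chi_A\ge\varepsilon$, while otherwise $|g|<\varepsilon\le2\varepsilon\chi_B$.

Replace $g$ by $g_\varepsilon$ in (3.2). Where $\chi_B<1/2$, both vectors have positive first coordinate. Thus, for every $s$, the segment joining the two perturbed vectors misses the origin. By separation, some direction has negative inner product with both. No interior point of $K$ is then a strong solution. Interpolating along a sequence $\varepsilon\to0$ shows that the problem is not $\Gamma$-stable.

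Conversely, suppose it is not $\Gamma$-stable. Since the essential points form a closed set, some $x\in\operatorname{int}K$ is not essential. Lemma 2.3 gives arbitrarily fine approximations on $\{x\}\times Z$. For $s\in B$, a unit vector $w=(w^0,w')$ belongs to $W(x,s)$ exactly when

$$
\langle g(s),w'\rangle\ge|w^0|.
$$

This forces $w'\ne0$. For $s\in A$ it also forces $\langle\phi(s),w'\rangle\ge0$. By compactness, a sufficiently fine approximation therefore gives a continuous map $[w']:B\to S^2$ that is nowhere antipodal to $\phi$ on $A$. Its restriction to $A$ is homotopic to $\phi$, so $\phi$ extends to $B$. Now (T3) proves (b). □

The examples use one further consequence of Lemma 2.3.

**Lemma 3.2.** *In the weak case, if $x\in K$ challenges every other point of $K$, then $x$ is essential.*

*Proof.* Let $P$ be a ball centered at $x$. By openness and compactness, some $x'\in\operatorname{int}K\cap\operatorname{int}P$ challenges all $u\in\partial P$. Thus $[x'-u]\notin W(u)$. A sufficiently fine approximation on $P$ would differ from $[x'-u]$ at every boundary point, and so would be homotopic there to $[u-x']$. The latter map does not extend over $P$. Hence $W$ is not approachable on $P$. □

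The first example shows that higher homotopy groups govern stability even for linear criteria.

*Example 3.3.* Let $\phi:S^{d-1}\to S^{k-1}$ be continuous and semialgebraic. Let $B\subset\mathbb R^d$ be a simplex with vertices $v_0,\dots,v_d$ and $0\in\operatorname{int}B$, and let $h$ be its support function. Write points as $(a,t,b)\in\mathbb R^d\times\mathbb R\times\mathbb R^k$, and put

$$
\sigma(a)=(a,|a|^2,\phi([a])),\qquad Q=\{(0,0,b):|b|\le1\},\qquad K=\operatorname{conv}\bigl(\sigma(B\setminus\{0\})\cup Q\bigr).
$$

Take $c_i(a,t,b)=t-2\langle v_i,a\rangle$, $f(x,y)=c(y)-c(x)$, and $C=\mathbb R^{d+1}_+$. We claim that *this problem is $\Gamma_w$-stable if and only if the suspension of $\phi$ is not null-homotopic.*

The weak solutions are the minimizers of $t-2\langle v,a\rangle$ for $v\in B$. On the generators of $K$, this function equals $|a-v|^2-|v|^2$. Its set of minimizers is therefore $S(v)=\{\sigma(v)\}$ for $v\ne0$, and $S(0)=Q$. The points $\sigma(v)$ are essential by Lemma 3.2. It remains to compute the index at $x=(0,0,b_0)$ with $|b_0|<1$.

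The closed tangent cone at $x$ is $\{t\ge0\}$. By (2.7),

$$
W(x)=S^{n-1}\cap\bigl(\{t\le0\}\cup\{t\ge2h(a)\}\bigr).
$$

The homotopy $[((1-\tau)a,\ t-\tau h(a),\ b)]$ retracts this set onto the sphere $S^k=\{a=0\}$.

On the small normal sphere of points $u=(a,t,b_0)$, choose a continuous $\chi$ with values in $[0,1]$ that vanishes near the two poles $a=0$ and equals $1$ where $|t|\le2h(a)$. Then $y=\chi\sigma(a)+(1-\chi)x$ dominates $u$. Indeed, if $u\in K$, then $t>|a|^2$, so $\sigma(a)$ dominates $u$ when $a\ne0$. Where also $\chi<1$, we have $t>2h(a)$, so $x$ dominates $u$.

After the retraction, the selection $[u-y]$ is the normalization of

$$
\bigl(t-\chi|a|^2-(1-\chi)h(a),\ \chi(b_0-\phi([a]))\bigr).
$$

This vector never points opposite to $(t,-|a|\phi([a]))$. For $a\ne0$, take the inner products of the last components with $\phi([a])$; for $a=0$, the vectors coincide. Hence $\iota(x)$ is the suspension of $-\phi$, and the proof of Lemma 2.4 gives the claim.

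Monotone perturbations behave differently. Suppose that $\phi$ itself is not null-homotopic. Consider perturbations with constant $C$, no dependence on $s$, and $f(\xi,x,y)+f(\xi,y,x)\in-C$. By Ky Fan's inequality and Minty's lemma, their scalarized solution mappings on $B$ have closed graphs and nonempty compact convex values. These graphs accumulate only on the graph of $S$. Cellina's theorem [21] gives continuous maps whose graphs are arbitrarily close to them.

If the perturbed solutions avoided a neighborhood of $x$, we would obtain continuous maps $B\to X$ that stay away from $x$ and whose graphs approach that of $S$. Their $b$-components would eventually omit $b_0$, and would converge uniformly to $\phi([\,\cdot\,])$ on $\partial B$. This would make $\phi$ null-homotopic. Thus $\Gamma_w$ is lower semicontinuous under every such monotone perturbation.

Now take $d=4$ and $k=3$, which gives five linear criteria on a convex body in $\mathbb R^8$. Suspension maps $\pi_3(S^2)=\mathbb Z$ onto $\pi_4(S^3)=\mathbb Z/2$ [22]. For the Hopf map, the problem is stable, although the index on $Q$ induces zero on reduced homology. For twice the Hopf class, represented by the Hopf map composed with quaternionic squaring, the problem is unstable, although no monotone perturbation detects this.

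*Example 3.4 (a vector version of Fang's program [14]).* Let

$$
K=\Bigl\{x\ge0:\ Ax=0,\ \sum_jx_j=1\Bigr\}
$$

have positive dimension, and take $X$ to be its affine hull. Let $c$ be a matrix with rows $c_1,\dots,c_m$. For $\mu\ge0$, let $\Gamma_w(\mu)$ be the set of weakly efficient points for the criteria

$$
c_ix+\mu\sum_jx_j\log x_j,\qquad i=1,\dots,m.\tag{3.3}
$$

The following conditions are equivalent.

(i) The problem with $f(x,y)=c(y-x)$ and $C=\mathbb R^m_+$ is $\Gamma_w$-stable.

(ii) The mapping $\Gamma_w(\mu)$ is lower semicontinuous at $\mu=0$.

(iii) If $x\in\Gamma_w(0)$, $y\in K$, and $cy\le cx$, then $y=x$.

Condition (iii) implies (i) by Lemma 3.2, and (i) implies (ii) by definition. Suppose that (ii) holds and (iii) fails, and put $d=y-x$. Both $x$ and $y$ minimize the same nonzero nonnegative combination of the rows of $c$. Hence the whole chord of $K$ through them lies in $\Gamma_w(0)$.

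Let $x'$ be an interior point of this chord, and take $x_\mu\in\Gamma_w(\mu)$ tending to $x'$. We have $x'_j>0$ whenever $d_j\ne0$, so $d$ is a feasible direction at $x_\mu$ for small $\mu$. Since $cd\le0$ and $\sum_jd_j=0$, weak efficiency gives $\sum_{d_j\ne0}d_j\log x_{\mu,j}\ge0$. Therefore

$$
\sum_{d_j\ne0}d_j\log x'_j\ge0 .
$$

But this sum tends to $-\infty$ as $x'$ moves in direction $-d$ to the end of the chord, a contradiction.

Thus Fang's single perturbation tests stability under all perturbations for linear criteria on these polytopes. Example 3.3 shows that convex regularizations cannot do so on general semialgebraic convex bodies.

We end with a question left open by Theorem 2.1. The problems constructed in part (c) are not monotone. Is $\Gamma_w$-stability decidable in every dimension for monotone semialgebraic problems without differentiability?
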